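# A short proof of the shortest-experiment theorem for linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an unknown minimal discrete-time linear system, observed without noise, whose lag and state dimension have known upper bounds. Camlibel, van Waarde and Rapisarda showed that an online choice of inputs identifies such a system from the least possible number of samples. Their proof relies on a separately developed characterization of informative data. We give a short direct proof for the same procedure, under the same assumptions. It has two main steps: exchanging one scalar difference equation between two models of the data, and simulating two models from rest with the same Hankel matrix. The only outside theorem needed is the uniqueness of minimal realizations. With the Hautus test, we also reprove that no shorter experiment is informative.

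## 1. Introduction

*Background:* By the fundamental lemma of Willems and coauthors [13], a minimal linear system can be identified from its response to any input that is persistently exciting of sufficiently high order. Van Waarde [10] showed that fewer samples suffice if each input is chosen in view of the earlier measurements. Camlibel, van Waarde and Rapisarda [1] then attained the optimum. Given bounds $L$ and $N$ on the lag and the state dimension, their procedure OnlineExperiment$(L,N)$ stops with informative data after exactly $T$ samples. Here $T$ is the smallest possible length, although it depends on the unknown system.

The proof in [1] rests on the theory of Camlibel and Rapisarda [2]. That theory includes a construction of state sequences from arbitrary finite data, an analysis of state-input Hankel matrices, and a rank test for informativity. This note answers the following question.

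> Can the correctness of OnlineExperiment$(L,N)$ be proved briefly, starting from the definitions?

*Contributions:* The setting throughout is that of [1]: exact data, a minimal true system, valid bounds $L$ and $N$, and an arbitrary initial state.

- We prove the main theorem of [1] (Theorem 6 below) without using any result of [1] or [2]. Lemmas 3 and 5, together with a classical canonical form, replace everything that its proof imports from [2].
- We reprove the lower bound $T$ (Proposition 8), which [1] deduces from [2]. The proof of the main theorem does not depend on this part.

*Relation to previous work:* The procedure and the theorem are due to [1]. The inequality in Lemma 3 and the lower bound come from [2]. Our contribution is the proof.

Raising a Hankel rank one sample at a time, and invoking reachability when this is no longer possible, are ideas of [10]; see [3, 9] for input-state versions. Continuing a trajectory by combining Hankel columns is the principle of data-driven simulation [8]. Lemma 1 is classical [4, 6, 7], and modelling time series by equations of shortest lag goes back to [12] and, for finite data, [5]. The column count in the proof of Theorem 6 follows [1].

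*Outline:* Section 2 collects standard facts. Section 3 recalls informativity and gives the exchange argument. Section 4 states the problem and Section 5 proves the main theorem. The lower bound is treated in Section 6. Sections 7–9 contain an example, a comparison of proofs, and conclusions.

## 2. Notation and preliminaries

We write $[i,j]$ for the integers from $i$ to $j$. The *window* $w_{[i,j]}$ of a sequence $w$ is the column vector $\operatorname{col}(w(i),\dots,w(j))$, which is void if $j<i$. Void matrices have rank zero.

### 2.1 Systems and trajectories

Fix $m,p\ge1$. A *system* $\Sigma$ with $n(\Sigma)\ge0$ states, $m$ inputs and $p$ outputs is given by

$$x(s+1)=Ax(s)+Bu(s),\qquad y(s)=Cx(s)+Du(s).\tag{1}$$

Its *trajectories* are the sequences $w=\operatorname{col}(u,y)$ that satisfy (1) for some $x$. The subspace of their windows $w_{[0,k]}$ is denoted by $\mathcal B_k(\Sigma)$. A *response from rest* is a trajectory on $\mathbb Z$ whose input and state vanish for $s<0$.

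Let $\Omega_k=\operatorname{col}(C,CA,\dots,CA^k)$, with $\Omega_{-1}$ void. The *lag* $\ell(\Sigma)$ is the least $k\ge0$ with $\operatorname{rank}\Omega_k=\operatorname{rank}\Omega_{k-1}$. This equality then holds for all larger $k$ as well. Iterating (1) gives

$$y(s+j)=CA^jx(s)+\text{a linear function of }u(s),\dots,u(s+j).\tag{2}$$

We record three elementary facts.

- **(F1)** By (2), $\dim\mathcal B_k(\Sigma)=(k+1)m+\operatorname{rank}\Omega_k$. This is at most $(k+1)m+n(\Sigma)$, with equality if $\Sigma$ is observable and $k\ge\ell(\Sigma)$.
- **(F2)** If $k\ge\ell(\Sigma)$, the last output $y(k)$ of an element of $\mathcal B_k(\Sigma)$ is determined by its other entries. This follows from (2) and $\ker\Omega_{k-1}=\ker\Omega_k$.
- **(F3)** If $\Sigma$ is controllable, every element of $\mathcal B_k(\Sigma)$ is a window of a response from rest, because its initial state can be reached from zero.

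A system is *minimal* if it is controllable and observable. Two systems are *isomorphic* if they differ by an invertible linear change of state coordinates. We use Kalman's realization theorem [6]: among all systems with given responses from rest, the minimal ones are exactly those with the fewest states, and any two of them are isomorphic.

### 2.2 Recursions

A *recursion of order $\nu_i\ge0$ for the output $y_i$* is an equation

$$y_i(s)=\sum_{j=0}^{\nu_i}a_{ij}\,w(s-j)\tag{3}$$

with row vectors $a_{ij}$, in which $a_{i0}w(s)$ involves only $u(s)$ and $y_1(s),\dots,y_{i-1}(s)$. A sequence *obeys* the recursion if (3) holds whenever $w(s-\nu_i),\dots,w(s)$ are all defined.

**Lemma 1.**

(a) *For every system $\Sigma$ there are recursions for $y_1,\dots,y_p$, obeyed by all its trajectories, with $\max_i\nu_i=\ell(\Sigma)$ and $\sum_i\nu_i\le n(\Sigma)$.*

(b) *Given any recursions for $y_1,\dots,y_p$, there is an observable system with $\sum_i\nu_i$ states and lag at most $\max_i\nu_i$ whose finite trajectories are exactly the finite sequences obeying them.*

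*Proof.* (a) Let $c_i$ be the $i$-th row of $C$, and list the rows of $C,CA,CA^2,\dots$ in order. Let $\nu_i$ be the least $j$ for which $c_iA^j$ is a linear combination of earlier rows. Multiplication by $A$ shows that $c_iA^j$ has this property for all $j\ge\nu_i$. Hence

$$\operatorname{rank}\Omega_k-\operatorname{rank}\Omega_{k-1}=\#\{i:\nu_i>k\},$$

which gives both claims on the orders. Multiplying the dependence relation for $c_iA^{\nu_i}$ by $x(s-\nu_i)$ and substituting (2) yields (3).

(b) Take scalar states $x_{i,j}$ with $j\in[1,\nu_i]$, put $x_{i,j}=0$ for $j>\nu_i$, and set

$$y_i(s)=x_{i,1}(s)+a_{i0}w(s),\qquad x_{i,j}(s+1)=x_{i,j+1}(s)+a_{ij}w(s)\quad(j\in[1,\nu_i]).\tag{4}$$

Solving for $y_1(s),\dots,y_p(s)$ in turn brings this into the form (1). Iterating (4) gives

$$y_i(s)=x_{i,s+1}(0)+\sum_{j=0}^{\min(s,\nu_i)}a_{ij}w(s-j)\qquad(s\ge0).$$

For $s\ge\nu_i$ this is (3). For $s<\nu_i$ it only prescribes the initial value $x_{i,s+1}(0)$. So the trajectories are as claimed. Moreover, the first $\max_i\nu_i$ samples determine $x(0)$, which gives observability and the bound on the lag. ∎

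## 3. Informativity for system identification

Let $\Sigma_{\rm true}$ be a minimal system with lag $\ell_{\rm true}\le L$ and $n_{\rm true}\le N$ states. The *data* are a trajectory $w(0),\dots,w(t-1)$ of $\Sigma_{\rm true}$. A system *explains* the data if they are one of its trajectories. The set of all explaining systems, minimal or not, is denoted by $\mathcal E_t$.

**Definition 2.** The data are *informative for system identification* if every minimal $\Sigma\in\mathcal E_t$ with $\ell(\Sigma)\le L$ and $n(\Sigma)\le N$ is isomorphic to $\Sigma_{\rm true}$.

Since $\Sigma_{\rm true}$ is itself such a system, this is equivalent to [1, Def. 2]. As in [1, 2], put

$$\ell_{\min,t}=\min_{\Sigma\in\mathcal E_t}\ell(\Sigma),\qquad n_{\min,t}=\min_{\Sigma\in\mathcal E_t}n(\Sigma),\qquad L^a_t=\min(L,\;N-n_{\min,t}+\ell_{\min,t}).$$

Lemma 1(b) requires no compatibility between the $p$ recursions, so they may be taken from different systems. This is the first main step.

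**Lemma 3.** *Every $\Sigma\in\mathcal E_t$ satisfies*

$$n_{\min,t}\le n(\Sigma)-\ell(\Sigma)+\ell_{\min,t}.\tag{5}$$

*In particular, if $\ell(\Sigma)\le L$ and $n(\Sigma)\le N$, then $\ell(\Sigma)\le L_t^a$.*

*Proof.* Apply Lemma 1(a) to $\Sigma$ and to a system $\Sigma'\in\mathcal E_t$ of lag $\ell_{\min,t}$. One recursion of $\Sigma$ has order $\ell(\Sigma)$. Replace it by the recursion of $\Sigma'$ for the same output. The data obey all $p$ resulting recursions, whose orders sum to at most $n(\Sigma)-\ell(\Sigma)+\ell_{\min,t}$. Lemma 1(b) now gives (5), and the last claim follows by rearranging. ∎

## 4. Formal problem statement

Define

$$L^a=\min(L,\;N-n_{\rm true}+\ell_{\rm true}),\qquad T=L^a+(L^a+1)m+n_{\rm true},\tag{6}$$

and note that $L^a\ge\ell_{\rm true}$. The following problem was posed and solved in [1].

**Problem 1.** Using only $L$, $N$ and the samples collected so far, choose each input and decide when to stop. For every initial state, the final data must be informative and have length $T$.

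## 5. Online experiment design

For $0\le k<t$, let

$$H_{k,t}=\begin{bmatrix}w_{[0,k]}&w_{[1,k+1]}&\cdots&w_{[t-k-1,t-1]}\end{bmatrix},$$

and let $G_{k,t}$ be $H_{k,t}$ without its last $p$ rows. Up to the order of the rows, these are the matrices of [1]. Let $H_{-1,t}$ have no rows. By linearity and time invariance, $\operatorname{im}H_{k,t}\subseteq\mathcal B_k(\Sigma)$ for every $\Sigma\in\mathcal E_t$.

Each column of $G_{k,t}$ is a column of $H_{k-1,t}$ followed by an input, so

$$\operatorname{im}G_{k,t}\subseteq\operatorname{im}H_{k-1,t}\times\mathbb R^m.\tag{7}$$

We call the data *saturated at depth $k$* if equality holds in (7), that is, if $\operatorname{rank}G_{k,t}=m+\operatorname{rank}H_{k-1,t}$. As long as the data are not saturated, the rank can be raised.

**Lemma 4.** *If the data are not saturated at depth $k$, one can compute from them an $(m-1)$-dimensional affine set $\mathcal A_t\subset\mathbb R^m$ such that*

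$$u(t)\notin\mathcal A_t\quad\Longrightarrow\quad\operatorname{rank}H_{k,t+1}=\operatorname{rank}H_{k,t}+1.\tag{8}$$

*Proof.* The set $V=\{v\in\mathbb R^m:\operatorname{col}(w_{[t-k,t-1]},v)\in\operatorname{im}G_{k,t}\}$ is affine or empty. Suppose that $V=\mathbb R^m$. Then $\operatorname{im}G_{k,t}$ contains $\{0\}\times\mathbb R^m$ and an extension of every column of $H_{k-1,t}$, including the last. This would mean saturation. Hence $V$ lies in an affine hyperplane $\mathcal A_t$. If $u(t)\notin V$, the last column of $G_{k,t+1}$ is outside the span of the others, and so is the last column of $H_{k,t+1}$. ∎

The second main step is that saturated data can simulate every response from rest.

**Lemma 5.** *Suppose that the data are saturated at a depth $k\ge\ell_{\rm true}$. Then:*

(a) *every $\Sigma\in\mathcal E_t$ with $\ell(\Sigma)\le k$ has the same responses from rest as $\Sigma_{\rm true}$;*

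(b) $\operatorname{rank}H_{k,t}=(k+1)m+n_{\rm true}$;

(c) $L_t^a=L^a$.

*Proof.* Let $\Sigma$ be as in (a), for instance $\Sigma_{\rm true}$ itself. Let $v$ and $v'$ be the responses from rest of $\Sigma_{\rm true}$ and $\Sigma$ to the same input $\bar u$. We show by induction on $s\ge0$ that

$$v_{[s-k,s-1]}=v'_{[s-k,s-1]}\in\operatorname{im}H_{k-1,t}.\tag{9}$$

For $s=0$ both windows are zero. If (9) holds, saturation provides a vector $g$ with $G_{k,t}\,g=\operatorname{col}(v_{[s-k,s-1]},\bar u(s))$. The vector $H_{k,t}\,g$ lies in both $\mathcal B_k(\Sigma_{\rm true})$ and $\mathcal B_k(\Sigma)$. Applying (F2) to each system gives

$$v_{[s-k,s]}=H_{k,t}\,g=v'_{[s-k,s]}.\tag{10}$$

Deleting the first sample turns every column of $H_{k,t}$ into a column of $H_{k-1,t}$. Thus (10) yields (9) for $s+1$. So (10) holds for every $s\ge0$, with $g$ depending on $s$, and (a) follows.

By (10) and (F3), $\operatorname{im}H_{k,t}=\mathcal B_k(\Sigma_{\rm true})$. Now (b) follows from (F1).

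By (b) and (F1), every explaining system has at least $n_{\rm true}$ states, so $n_{\min,t}=n_{\rm true}$. Inequality (5) for $\Sigma_{\rm true}$ then reads $\ell_{\rm true}\le\ell_{\min,t}$. Hence $\ell_{\min,t}=\ell_{\rm true}$, which proves (c). ∎

In this terminology, the procedure of [1] is as follows.

> **OnlineExperiment$(L,N)$**
>
> 1. Apply $m$ linearly independent inputs and record the outputs. Set $t=m$ and $k=0$.
> 2. If $k=L^a_t$, stop and return the data.
> 3. Increase $k$ by one. If now $t=k$, apply any input, record the output, and increase $t$ by one.
> 4. While the data are not saturated at depth $k$: apply any $u(t)\notin\mathcal A_t$, record $y(t)$, and increase $t$ by one.
> 5. Go to step 2.

In step 4, $\mathcal A_t$ may be any affine hyperplane with property (8).

**Theorem 6** ([1, Thm. 7]). *Let $\Sigma_{\rm true}$ be minimal, with $\ell_{\rm true}\le L$ and $n_{\rm true}\le N$. For every initial state and every choice of inputs that it permits, OnlineExperiment$(L,N)$ stops at $t=T$ and returns data that are informative for system identification.*

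*Proof.* Whenever a test in step 2 or 4 is made, $t>k$ and the $t-k$ columns of $H_{k,t}$ are linearly independent. Indeed, step 1 establishes this, and step 4 preserves it by (8). If step 3 takes no sample, the columns of the new $H_{k,t}$ extend distinct columns of $H_{k-1,t}$ and so are independent. If it takes a sample, there is a single column, which contains $u(0)\ne0$.

Each pass through step 4 therefore ends, because $H_{k,t}$ has only $(k+1)(m+p)$ rows. At every visit to step 2 the data are saturated at depth $k$: by step 1 if $k=0$, and by step 4 otherwise.

Consider these visits for $k=0,1,2,\dots$. If $k<\ell_{\rm true}$, then $L_t^a\ge\ell_{\rm true}>k$ by Lemma 3. If $k\ge\ell_{\rm true}$, then $L_t^a=L^a$ by Lemma 5(c). Since $L^a\ge\ell_{\rm true}$, the procedure stops exactly at $k=L^a$. At that moment Lemma 5(b) gives

$$t-k=\operatorname{rank}H_{k,t}=(k+1)m+n_{\rm true},$$

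that is, $t=T$.

Finally, let $\Sigma\in\mathcal E_T$ be minimal, with $\ell(\Sigma)\le L$ and $n(\Sigma)\le N$. By Lemma 3, $\ell(\Sigma)\le L_T^a=k$. By Lemma 5(a), $\Sigma$ and $\Sigma_{\rm true}$ have the same responses from rest. Both are minimal, so they are isomorphic. ∎

**Remark 7.** Lemma 1 also shows how to evaluate the stopping test. Let $\mu_i$ be the least order of a recursion for $y_i$ that the data obey. It is at most $t$, and it is found by testing the linear equations (3) for solvability in the $a_{ij}$. The two parts of Lemma 1 give $\ell_{\min,t}=\max_i\mu_i$ and $n_{\min,t}=\sum_i\mu_i$.

## 6. The lower bound

The proof of the main theorem is complete. The optimality of $T$ is a consequence of [2, Thm. 9]. It too can be obtained by changing a single recursion.

**Proposition 8.** *Under the assumptions of Theorem 6, no data of length $t<T$ are informative for system identification.*

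*Proof.* We first note when the system (4) is controllable. Let $(\sigma w)(s)=w(s+1)$ and write (3) as $r_i(\sigma)w=0$, where

$$r_i(z)=z^{\nu_i}e_i-\sum_{j=0}^{\nu_i}z^{\nu_i-j}a_{ij},\qquad e_iw=y_i.$$

Put $R=\operatorname{col}(r_1,\dots,r_p)$, and denote the system (4) by $\Sigma_R=(A,B,C,D)$. Substituting $x(s+1)=\lambda x(s)$ in (4) and solving for $x_{i,1},x_{i,2},\dots$ in terms of $w$ leaves exactly the equations $R(\lambda)w=0$. So $[A-\lambda I\;\;B]$ and $R(\lambda)$ have kernels of equal dimension. By the Hautus test [6], $(A,B)$ is controllable if and only if the former matrix has full row rank for all $\lambda\in\mathbb C$. Therefore

$$\Sigma_R\text{ is controllable}\iff\operatorname{rank}R(\lambda)=p\ \text{ for all }\lambda\in\mathbb C.\tag{11}$$

Now take $R$ from Lemma 1(a) applied to $\Sigma_{\rm true}$. The recursions determine the responses from rest, so $\Sigma_R$ has the same ones as $\Sigma_{\rm true}$. As it has at most $n_{\rm true}$ states, it is minimal. Hence $\operatorname{rank}R(\lambda)=p$ for all $\lambda$.

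Let $K=L^a$. Since $t<T$, the data contain fewer than $(K+1)m+n_{\rm true}$ windows of length $K+1$. By (F1) and (F2), some row vector $[f_0\;\cdots\;f_K]$ that does not involve $y(K)$ annihilates all these windows but not $\mathcal B_K(\Sigma_{\rm true})$. Put $f(z)=\sum_jf_jz^j$ and

$$Z=\{\lambda\in\mathbb C: f(\lambda)\text{ lies in the row space of }R(\lambda)\}.$$

The set $Z$ is finite. Otherwise all minors of order $p+1$ of $\operatorname{col}(R,f)$ vanish identically, so $d\,f=cR$ for a polynomial $d\ne0$ and a polynomial row $c$. For each response from rest $v$ of $\Sigma_{\rm true}$, the sequence $f(\sigma)v$ is then annihilated by $d(\sigma)$ and vanishes for $s<-K$. It is therefore zero. By (F3), this contradicts the choice of $f$.

Choose a real $\alpha\notin Z$ and an index $i$ with $\nu_i=\ell_{\rm true}$. Obtain $R_\varepsilon$ from $R$ by replacing $r_i$ with

$$(z-\alpha)^{K-\ell_{\rm true}}\,r_i(z)+\varepsilon f(z),\qquad\varepsilon\in\mathbb R.$$

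This is a recursion of order $K$ for $y_i$, and the data obey it. By Lemma 1(b), $\Sigma_{R_\varepsilon}$ is an observable explaining system. Its lag is at most $K\le L$, and it has at most $n_{\rm true}-\ell_{\rm true}+K\le N$ states. For $\varepsilon\ne0$ it is not isomorphic to $\Sigma_{\rm true}$, because some trajectory of $\Sigma_{\rm true}$ violates the new recursion.

If $\lambda\notin Z$, then $R_\varepsilon(\lambda)$ has rank $p$ for every $\varepsilon\ne0$. At the finitely many $\lambda\in Z$, it has rank $p$ for $\varepsilon=0$ and hence for all small $\varepsilon$. By (11), $\Sigma_{R_\varepsilon}$ is thus minimal for small $\varepsilon\ne0$, and the data are not informative. ∎

## 7. Illustrative example

The system in [1, Sec. 7] has $m=p=2$, $n_{\rm true}=3$ and $\ell_{\rm true}=2$. Lemma 1(a) gives the recursions

$$y_1(s)=u_1(s)+u_1(s-1)+y_2(s-1),\qquad y_2(s)=u_2(s-1)+u_2(s-2).$$

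The experiment reported there begins with the inputs $(1,0),(0,1),(1,0)$ and the outputs $(2,1),(2,0),(1,1)$.

These three samples also obey $y_2(s)=u_1(s)$. Using this equation in place of the second recursion produces an explaining system with one state. No recursion of order zero fits $y_1$, since $u(0)=u(2)$ but $y_1(0)\ne y_1(2)$. Hence $\ell_{\min,3}=n_{\min,3}=1$ by Remark 7.

For $L=N=4$ we have $L^a=3$. By the column count in the proof of Theorem 6 and Lemma 5(b), every run completes depth $k\in\{2,3\}$ at time $t=k+2(k+1)+3$. This gives the times $11$ and $T=14$ observed in [1].

## 8. Comparison to previous work

The proof in [1] uses three results of [2]. The table shows what takes their place.

| Needed fact | Route in [1] | Route here |
|---|---|---|
| The lag bound (5) | [2, Eq. (17)], derived from [2, Thms. 6–8] through lag structures and an iterative state construction | Exchange of one recursion (Lemmas 1 and 3) |
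| The Hankel rank at saturation | Factorization through state-input Hankel matrices, then [2, Lemma 23] | The induction (9) |
| Informativity of the final data | The sufficiency part of [2, Thm. 9] | The same induction and Kalman's theorem |

The closest earlier argument for Lemma 5(b) is in [10, Thms. 2 and 3]. It passes to state-input matrices, removes input blocks from their left kernels one at a time, and arrives at an $A$-invariant subspace containing $\operatorname{im}B$. The induction (9) involves only inputs and outputs. It therefore applies to two systems at once, even if their state dimensions differ, and gives uniqueness together with the rank. Experiment design is also treated in [11, Ch. 12], which we have not consulted.

Two boundary cases need no separate treatment here. The first is $L^a=0$, whereas [1, Lemma 6] is stated for $k\ge1$. The second is $V=\varnothing$ in Lemma 4. The proof of [1, Lemma 5] uses a left annihilator of $G_{k,t}$ with nonzero last input block, which need not exist in that case. An example is $k=1$, $t=3$, $u=(1,0,1)$, $y=(0,0,1)$. The statement of that lemma is unaffected, since every input then raises the rank.

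## 9. Conclusions

For exact data from a minimal system with known bounds on its lag and state dimension, the shortest-experiment theorem follows from two observations. Recursions of different explaining systems can be mixed, which justifies the stopping rule. Data that are saturated at a depth $k\ge\ell_{\rm true}$ determine the responses from rest of every explaining system of lag at most $k$, which gives both informativity and the sample count. Perturbing one recursion shows that this count cannot be lowered.

## References

Numbered statements of [1], [2] and [10] refer to the arXiv versions.

[1] M. K. Camlibel, H. J. van Waarde and P. Rapisarda. The shortest experiment for linear system identification. *Systems & Control Letters*, 197:106045, 2025. arXiv:2407.12509.

[2] M. K. Camlibel and P. Rapisarda. Beyond the fundamental lemma: from finite time series to linear system. arXiv:2405.18962, 2024.

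[3] D. Gramlich and C. Ebenbauer. Fast identification and stabilization of unknown linear systems. arXiv:2208.10392, 2022.

[4] R. Guidorzi. Canonical structures in the identification of multivariable systems. *Automatica*, 11:361–374, 1975.

[5] C. Heij. System identifiability from finite time series. *Automatica*, 29(4):1065–1077, 1993.

[6] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[7] D. G. Luenberger. Canonical forms for linear multivariable systems. *IEEE Transactions on Automatic Control*, 12(3):290–293, 1967.

[8] I. Markovsky and P. Rapisarda. Data-driven simulation and control. *International Journal of Control*, 81(12):1946–1959, 2008.

[9] A. Shakouri, H. J. van Waarde and M. K. Camlibel. Experiment design using prior knowledge on controllability and stabilizability. arXiv:2512.01876, 2025.

[10] H. J. van Waarde. Beyond persistent excitation: online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6:319–324, 2022. arXiv:2102.11193.

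[11] H. J. van Waarde, M. K. Camlibel and H. L. Trentelman. *Data-Based Linear Systems and Control Theory*. 2025.

[12] J. C. Willems. From time series to linear system, Parts I and II. *Automatica*, 22:561–580 and 675–694, 1986.

[13] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4):325–329, 2005.
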